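\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bx}{\bar x}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}

\title{H\"older Regularity of Lipschitz Inequality Systems:\\ Asymptotically Exact Helly Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sufficient conditions for nonlinear transversality due to Cuong and Kruger involve all members of a collection at once. We study how far they can be reduced to small subcollections in the model given by finitely many Lipschitz inequalities in $\R^d$. Suppose that every subsystem of at most $h$ inequalities is regular of order $q\in]1/2,1[$. For fixed $d\ge4$, the least $h$ which forces H\"older regularity of the whole system is asymptotic to $(d-1)/(4q-2)$ as $q\downarrow1/2$. For large $h$, the supremum of the orders that can be guaranteed equals
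\[
2-\frac1q-\Big(\frac1q-1\Big)^2\frac{d-1}{h+O(d)}.
\]
The main part of the proof is a multiscale construction of counterexamples. Semialgebraic Lipschitz systems behave differently: for them $h=d+1$ already gives the order $2-1/q$. For $q\le1/2$ and $d\ge3$, no $h$ suffices in either class.
\end{abstract}

\section{Introduction}\label{S1}

Cuong and Kruger \cite{CK} developed a quantitative theory of nonlinear transversality of finite collections of sets, extending the H\"older theory of \cite{KT}. They linked it with regularity of set-valued mappings and with Ioffe's transversality of a mapping to a set \cite{Iof17}. Their sufficient conditions are slope inequalities in which all the sets take part simultaneously. We ask how far this can be improved: how many members of a collection have to be tested at a time?

We treat the basic constraint model, in which the three notions coincide (see Section~\ref{S5}). Throughout, $f=(f_1,\ldots,f_n):\R^d\to\R^n$ is continuous, Lipschitz near a point $\bx$, and $f(\bx)=0$. We call the inequalities $f_i(x)\le0$ $(i=1,\ldots,n)$ a \emph{Lipschitz system}. The next definition is \cite[Definition~5.1]{CK} for the mapping $x\mapsto f(x)+\R^n_+$. As in \cite{CK}, $\mathcal C$ is the family of increasing homeomorphisms of $\R_+$.

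\begin{definition}\label{D1}
Let $\varphi\in\mathcal C$ and $S(y):=\{x\mid f_i(x)\le y_i,\ i=1,\ldots,n\}$. The system is
\begin{enumerate}
\item $\varphi$-semiregular at $\bx$ if $\dist(\bx,S(y))\le\varphi(\|y\|)$ for all $y$ near $0$;
\item $\varphi$-regular at $\bx$ if $\dist(x,S(y))\le\varphi(\max_i[f_i(x)-y_i]_+)$ for all $x$ near $\bx$ and $y$ near $0$.
\end{enumerate}
If $\varphi(t)=Ct^q$ for some $C>0$, we speak of (semi)regularity \emph{of order $q$}. \emph{H\"older regularity} means regularity of some order $q>0$.
\end{definition}

Nonlinear regularity has been studied extensively; see \cite{FQ,Iof13}, \cite{LP} for semialgebraic mappings, and \cite{Rou} for recent work on H\"older semiregularity. Reductions to subsystems are classical when convexity is available. For a $C^1$ system, regularity of order $1$ is the Mangasarian--Fromovitz condition \cite{Rob}, so by Helly's theorem it suffices to test $d+1$ inequalities at a time. The same number governs weak efficiency for convex and quasiconvex objectives \cite{Ward,EN}; see \cite{ADS} for a survey of Helly-type theorems. We know of no published counterpart for H\"older regularity of nonconvex systems.

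In this setting the answer depends on the order as well as on the dimension. Let $q\in]1/2,1[$ and $a:=1/q-1$. Let $H(d,q)$ be the least $h$ such that regularity of order $q$ of all subsystems of at most $h$ inequalities forces H\"older regularity of a Lipschitz system in $\R^d$. We prove that, for $d\ge4$,
\begin{equation}\label{H}
\frac{(d-1)q}{2q-1}-4(d-1)<H(d,q)\le\max\Big\{d,\frac{(d-1)q}{2q-1}\Big\}+1.
\end{equation}
Hence $(2q-1)H(d,q)\to(d-1)/2$ as $q\downarrow1/2$. Now let $h$ exceed the maximum in \eqref{H}, and let $\Theta(d,h,q)$ be the supremum of the orders guaranteed for the whole system. Then, again for $d\ge4$,
\begin{equation}\label{Th}
\frac{a^2(d-1)}{h+2(d-1)}\le\Big(2-\frac1q\Big)-\Theta(d,h,q)\le\frac{a^2(d-1)}{h-(1+a)(d-1)}.
\end{equation}
Thus no size of subsystems yields the order $2-1/q$, and the leading term of the deficit as $h\to\infty$ is determined exactly. For semialgebraic systems there is no deficit, even with $h=d+1$. We do not determine $H(d,q)$ exactly in general, and the left-hand inequalities in \eqref{H} and \eqref{Th} are not proved for $d\le3$.

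The sufficient conditions rest on a quantitative form of a familiar fact: after a generic shift of the right-hand sides, few constraints are active at any point \cite{SR,DIL}. Quantifying such facts through covering numbers is in the spirit of \cite{YC}. The counterexamples realize a large directed graph by well separated curves, an idea which goes back to Kolmogorov and Barzdin \cite{KB}.

The space $\R^d$ carries the Euclidean norm $|\cdot|$, while $\R^n$ and product spaces carry the maximum norm $\|\cdot\|$. The $\ell^1$ norm is $|\cdot|_1$. We write $e_i$ for the coordinate vectors and $\one$ for a vector of ones. We use McShane's theorem \cite{McS}: a real Lipschitz function on a subset of $\R^d$ extends to $\R^d$ with the same constant. We also need the following standard facts; see \cite[Chapters~4 and 6]{vdD}.

\begin{lemma}\label{L1}
Let $A\subset\R^k\times\R^l$ be nonempty and semialgebraic, with fibres $A_x\subset\R^l$.
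\begin{enumerate}
\item There is a semialgebraic map selecting a point in each nonempty fibre.
\item Semialgebraic maps do not increase dimension. If $\dim A_x\le r$ for all $x$, then $\dim A\le k+r$.
\item $\dim({\rm cl}\,A\setminus A)<\dim A$.
\end{enumerate}
\end{lemma}

Section~\ref{S2} restates regularity as a descent property. Section~\ref{S3} contains the sufficient conditions, and Section~\ref{S4} the examples which limit them. Section~\ref{S5} translates the results into the language of transversality and slopes.

\section{Definitions and Basic Relations}\label{S2}

From now on $q\in]0,1]$ and $a:=1/q-1$. Note that $1-a=2-1/q$.

\begin{definition}
A system is \emph{$h$-wise regular of order $q$} if each of its subsystems of at most $h$ inequalities is regular of order $q$ at $\bx$. Consider all Lipschitz systems in $\R^d$, with any $n$, which have this property.
\begin{enumerate}
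\item $\Theta(d,h,q)$ is the supremum of those $\theta\in]0,1]$ for which all these systems are regular of order $\theta$ at $\bx$, with $\sup\emptyset:=0$.
\item The \emph{Helly number} $H(d,q)$ is the least $h\ge1$ for which all these systems are H\"older regular at $\bx$, or $+\infty$ if there is no such $h$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{P1}
The subsystem indexed by a nonempty set $J$ is regular of order $q$ at $\bx$ if and only if there exist $\gamma,\delta>0$ such that, whenever $|x-\bx|\le\delta$ and $r\in]0,\delta]$, some $v\in\R^d$ satisfies
\begin{equation}\label{desc}
|v|\le r,\qquad f_j(x+v)\le f_j(x)-\gamma r^{1+a}\quad(j\in J).
\end{equation}
\end{proposition}

\begin{proof}
Given regularity with $\varphi(t)=Ct^q$, choose $\gamma$ with $C\gamma^q<1$ and apply Definition~\ref{D1}(ii) to $y_j:=f_j(x)-\gamma r^{1/q}$. Conversely, if $t:=\max_{j\in J}(f_j(x)-y_j)$ is positive and small, apply \eqref{desc} with $r:=(t/\gamma)^q$.
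\end{proof}

\begin{proposition}\label{P2}
\begin{enumerate}
\item If $\max_if_i(x)\ge-C|x-\bx|^{1/\theta}$ near $\bx$ for some $C,\theta>0$, then the system is not semiregular at $\bx$ of any order greater than $\theta$.
\item If $\max_if_i\ge0$ near $\bx$, then the system is not $\varphi$-semiregular at $\bx$ for any $\varphi\in\mathcal C$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let the hypothesis hold for $|x-\bx|<\delta$, and let $t>0$. Then $\dist(\bx,S(-t\one))$ is at least $\min\{\delta,(t/C)^\theta\}$ in case (i), and at least $\delta$ in case (ii).
\end{proof}

Both examples below use the following function of $\rho\ge0$ and $s\in\R$:
\[
\chi_b(\rho,s):=s\max\{\rho,|s|^{1/(1-b)}\}^b\quad(0<b<1),\qquad\chi_1(\rho,s):=s\rho.
\]
Observe that $|\chi_b(0,s)|=|s|^{1/(1-b)}$ for $b<1$, and $\chi_1(0,s)=0$.

\begin{lemma}\label{L2}
On $[0,1]\times[-1,1]$, the function $\chi_b$ is Lipschitz, is $1$-Lipschitz in $\rho$, and satisfies $\chi_b(\rho,s')-\chi_b(\rho,s)\ge\rho^b(s'-s)$ for $s'\ge s$.
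\end{lemma}

\begin{proof}
The case $b=1$ is clear. Let $b<1$. Where $|s|<\rho^{1-b}$, the partial derivatives in $\rho$ and $s$ are $bs\rho^{b-1}\in[-1,1]$ and $\rho^b$. Where $|s|>\rho^{1-b}$, they are $0$ and $|s|^{b/(1-b)}/(1-b)\in[\rho^b,1/(1-b)]$.
\end{proof}

\section{Sufficient Conditions in Terms of Subsystems}\label{S3}

In this section $q\in]1/2,1[$ and the system is $h$-wise regular of order $q$. The orders obtained below are smaller than $q$, so we may assume $n>h$. After scaling $f$, fix $\gamma,\delta\in]0,1]$ such that each $f_i$ is $1$-Lipschitz on the closed ball of radius $2\delta$ about $\bx$, and \eqref{desc} is available for all $J$ with at most $h$ elements. Let $B$ be the closed ball of radius $\delta$ about $\bx$.

Given $u\in B$, numbers $0<m\le\tau\le\delta$ and a shift $\xi\in[0,\tau]^n$, put
\[
\psi_i:=f_i-f_i(u)+\xi_i,\qquad\psi:=\max_i\psi_i,\qquad K:=\Big\lceil\frac{4\tau}{\gamma m^{1+a}}\Big\rceil\le\frac{5\tau}{\gamma m^{1+a}}.
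\]
Call a point $z$ \emph{crowded} if $\psi_i(z)\ge\psi(z)-2m$ for more than $h$ indices $i$.

\begin{lemma}\label{L3}
Suppose that $|u-\bx|+Km\le\delta$ and that
\begin{enumerate}
\item at every $z\in B$, the equality $\psi_i(z)=\psi(z)$ holds for at most $h$ indices;
\item at least half of the spheres $\{z\mid|z-u|=km\}$, $k=0,\ldots,K-1$, contain no crowded point.
\end{enumerate}
Then there is a $z$ with $|z-u|\le5\tau/(\gamma m^a)$ and $f_i(z)\le f_i(u)-\tau$ for all $i$.
\end{lemma}

\begin{proof}
Let $V_k$ be the minimum of $\psi$ over the ball $|z-u|\le km$, attained at $z_k$. By (i) and \eqref{desc} with small $r$, no point of $B$ is a local minimizer of $\psi$ in $\R^d$. Hence $|z_k-u|=km$.

Suppose $z_k$ is not crowded. Apply \eqref{desc} at $z_k$ with $r:=m$ and $J:=\{i\mid\psi_i(z_k)\ge V_k-2m\}$. For $i\notin J$ we have $\psi_i(z_k+v)<V_k-m$. Therefore $V_{k+1}\le V_k-\gamma m^{1+a}$. Since $V_0\le\tau$ and $V_k$ is nonincreasing, (ii) gives $V_K\le\tau-K\gamma m^{1+a}/2\le-\tau$. As $\xi_i\ge0$, the point $z_K$ is as required.
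\end{proof}

\subsection{Lipschitz Systems}

\begin{theorem}\label{T1}
Let $q\in]1/2,1[$ and $h>\max\{d,(d-1)q/(2q-1)\}$. A Lipschitz system in $\R^d$ which is $h$-wise regular of order $q$ is regular at $\bx$ of order
\[
\theta:=1-a-\frac{a^2(d-1)}{h-(1+a)(d-1)}>0.
\]
\end{theorem}

\begin{proof}
Put $D:=d-1$. The assumption $h(1-a)>D$ implies $h>(1+a)D$ and $\theta>0$. Set
\[
\eps:=\frac{aD}{h-(1+a)D},\qquad m:=\mu\tau^{1+\eps},
\]
with $\mu\in]0,1]$ to be chosen. Then $\tau/m^a=\mu^{-a}\tau^\theta$. So, for fixed $\mu$, the inequality $|u-\bx|+Km\le\delta$ holds for all $u$ near $\bx$ and all small $\tau$. Take $\xi$ uniformly distributed in $[0,\tau]^n$.

If condition (i) of Lemma~\ref{L3} fails, then for some set $I$ of $h+1$ indices the vector $(\xi_i)_{i\in I}$ lies in the image of the Lipschitz map
\[
B\times\R\ni(z,t)\mapsto(t-f_i(z)+f_i(u))_{i\in I}.
\]
This image is a null set because $d+1<h+1$. Thus (i) holds almost surely.

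Each sphere in (ii) has an $m$-net of at most $C_dK^D$ points. If the sphere contains a crowded point, then at some net point $h+1$ of the numbers $\psi_i$ differ pairwise by at most $4m$. For a given net point and given indices, this has probability at most $(8m/\tau)^h$. So the sphere contains a crowded point with probability at most
\[
\binom n{h+1}C_dK^D\Big(\frac{8m}\tau\Big)^h\le C\mu^{h-(1+a)D}\,\tau^{\eps h-(a+\eps+a\eps)D}=C\mu^{h-(1+a)D},
\]
where $C$ does not depend on $\mu$, $\tau$ or $u$. Fix $\mu$ so that the last number is at most $1/4$. By Markov's inequality, (ii) holds with probability at least $1/2$.

Hence Lemma~\ref{L3} applies for some $\xi$. All the $f_i$ can be lowered by $\tau$ within distance $5\gamma^{-1}\mu^{-a}\tau^\theta$ of $u$, and Proposition~\ref{P1} completes the proof.
\end{proof}

\subsection{Semialgebraic Systems}

\begin{theorem}\label{T2}
Let $q\in]1/2,1[$. A semialgebraic Lipschitz system in $\R^d$ which is $(d+1)$-wise regular of order $q$ is regular of order $2-1/q$ at $\bx$.
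\end{theorem}

\begin{proof}
For $u\in B$ and $\tau>0$, let $E(u,\tau)$ consist of all $w\in\R^n$ such that, for some $z\in B$, at least $d+2$ of the numbers $f_i(z)-f_i(u)+\tau w_i$ coincide. These sets form a semialgebraic family. Each is a finite union of semialgebraic images of $B\times\R\times\R^{n-d-2}$, so it has dimension at most $n-1$.

We claim that there is a $\mu\in]0,1[$ such that, for all $u$ and $\tau$, some $w\in[0,1]^n$ satisfies $\dist(w,E(u,\tau))>\mu$. Otherwise, Lemma~\ref{L1}(i) gives a semialgebraic map $\mu\mapsto(u_\mu,\tau_\mu)$ on $]0,1[$ such that $\dist(w,E(u_\mu,\tau_\mu))\le\mu$ for all $w\in[0,1]^n$. The set $A:=\{(\mu,w)\mid0<\mu<1,\ w\in E(u_\mu,\tau_\mu)\}$ has dimension at most $n$, while ${\rm cl}\,A\setminus A$ contains $\{0\}\times[0,1]^n$. This contradicts Lemma~\ref{L1}(iii).

Now take $h:=d+1$, $m:=\mu\tau/2$ and $\xi:=\tau w$. If a point of $B$ were crowded, then raising $d+2$ coordinates of $w$ by at most $\mu$ would give an element of $E(u,\tau)$. So $B$ contains no crowded point. For $u$ near $\bx$ and small $\tau$, Lemma~\ref{L3} lowers all the $f_i$ by $\tau$ within distance $C\tau^{1-a}$ of $u$. It remains to apply Proposition~\ref{P1}.
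\end{proof}

\section{Limits of the Sufficient Conditions}\label{S4}

In this section $\bx=0$.

\subsection{Semialgebraic Systems}

\begin{example}\label{E1}
Let $q\in[1/2,1[$ and $n\ge3$. Let $w_1,\ldots,w_n$ be the vertices of a regular $n$-gon inscribed in the unit circle. Define $\kappa$ and $\eta>0$ by $\cos(\pi/n)=\kappa+2\eta$ and $\cos(2\pi/n)=\kappa-2\eta$, and put
\[
f_i(y,s):=\langle w_i,y\rangle-\kappa|y|-\eta\chi_a(|y|,s),\qquad(y,s)\in\R^2\times\R.
\]
This Lipschitz system is semialgebraic if $q$ is rational. All its proper subsystems are regular of order $q$ at $0$. If $q>1/2$, the system is not semiregular of any order greater than $2-1/q$. If $q=1/2$, it is not $\varphi$-semiregular for any $\varphi\in\mathcal C$.
\end{example}

\begin{proof}
We have $\max_i\langle w_i,y\rangle\ge(\kappa+2\eta)|y|$. By Lemma~\ref{L2}, $\max_if_i(y,s)\ge-\eta|\chi_a(0,s)|$ near $0$, and Proposition~\ref{P2} gives the negative assertions.

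Omit an index $i$, and let $(y,s)$ and $r>0$ be small. If $|y|\ge\eta r/4$, then increasing $s$ by $r$ lowers every $f_j$ by at least $\eta(\eta/4)^ar^{1+a}$. Otherwise replace $y$ by $y+rw_i$. This increases $|y|$ by some $\Delta\in[r-\eta r/2,r]$. Since $|\kappa-\eta|\le1$, it increases $\kappa|y|+\eta\chi_a(|y|,s)$ by at least $(\kappa-\eta)\Delta\ge(\kappa-3\eta/2)r$. For $j\ne i$ we have $\langle w_j,w_i\rangle\le\kappa-2\eta$, so $f_j$ drops by at least $\eta r/2$. Proposition~\ref{P1} applies.
\end{proof}

Adding dummy variables, we obtain two conclusions for every $d\ge3$. The order in Theorem~\ref{T2} is optimal for rational $q$, even if larger subsystems are tested. Also, $H(d,q)=+\infty$ for $q\le1/2$, even among semialgebraic systems.

\subsection{Lipschitz Systems}

The next theorem is the main result of the paper.

\begin{theorem}\label{T3}
Let $d\ge4$, $n\ge2$, $q\in]1/2,1[$ and $\nu:=\lceil n/(d-1)\rceil$. Suppose that
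\[
0<\eps<\frac a{\nu+1}\qquad\text{and}\qquad b:=a(1+\eps)\le1.
\]
There is a Lipschitz map $f:\R^d\to\R^n$ with $f(0)=0$ such that all proper subsystems are regular of order $q$ at $0$, while for all $z$ near $0$
\begin{equation}\label{low}
\max_if_i(z)\ge-(2|z|)^{1/(1-b)}\quad\text{if }b<1,\qquad\max_if_i(z)\ge0\quad\text{if }b=1.
\end{equation}
\end{theorem}

We first describe the idea. At each scale $\tau$ we place many vertical lines, called posts. Each carries a value of size $\tau$, and all the functions decrease very slowly along it. At distance about $m\approx\tau^{1+\eps}$ from a post start wires, on which all the functions but one are lower. Each wire leads downhill to another post. The horizontal parts of the wires are distributed over different heights, which keeps them apart and leaves all $d-1$ horizontal coordinates for placing the posts. Finally, grids connect consecutive scales and provide descent over distances greater than $\tau$.

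\begin{proof}
Put $D:=d-1\ge3$ and write $z=(y,s)\in\R^D\times\R$. The letters $c$ and $C$ denote positive constants which do not depend on the level $k$ introduced below, and $\asymp$ means equality up to such factors.

\medskip\noindent\emph{Step 1: scales.}
Let $\beta:=1-a+\eps\in]0,1[$. Then $\nu\eps<1-\beta$. Fix a multiple $M\ge8$ of $4$ with $(M-1)^{1-\beta}>M^{\nu\eps}$, and put
\[
\tau_k:=M^{-k},\qquad T_k:=\lceil\tau_k^{-\eps}\rceil,\qquad m_k:=\tau_k/T_k,\qquad\ell_k:=M^{-\lfloor\beta k\rfloor}.
\]
We use the levels $k\ge k_0$, where $k_0$ is large, and drop the index $k$ when the level is fixed. We have
\begin{equation}\label{sc}
m/\ell\asymp\tau^a,\qquad m^a\asymp\tau^b,\qquad m\ge c\tau^{1+a}.
\end{equation}

A \emph{gap} of level $k$ is an interval $[\alpha,\alpha+\tau_k]$, where $\alpha\in[0,1[$ has $k$ digits in base $M$, the first $\lfloor\beta k\rfloor$ digits are $0$, and the last digit is the only one equal to $M-1$. There are $(M-1)^{k-1-\lfloor\beta k\rfloor}$ gaps of level $k$, all contained in $]0,\ell_k]$. Distinct gaps, of equal or different levels, have disjoint interiors. Keeping the first $k'-1$ digits shows the following:
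\begin{equation}\label{near}
\begin{minipage}{0.82\textwidth}
if $t=0$, or $t$ lies in a gap of level greater than $k'$, then some gap of level $k'$ is contained in $[t-M\tau_{k'},t+M\tau_{k'}]$.
\end{minipage}
\end{equation}
The \emph{relative position} of the point $\alpha+\lambda\tau_k$ in the gap $[\alpha,\alpha+\tau_k]$ is $\lambda$.

\medskip\noindent\emph{Step 2: nodes.}
A \emph{node} of level $k$ is a pair $N=(i,u)$ with $i\in\{1,\ldots,n\}$, $u\in\Z^n_+$ and $|u|_1\le MT/4$. It is \emph{terminal} if $|u|_1=MT/4$. Its value is
\[
p(N):=\tau(2e_i-\one)+m(9nu-|u|_1\one).
\]
A nonterminal node has the successors $N^j:=(i,u+e_j)$, $j=1,\ldots,n$, and
\begin{equation}\label{step}
p(N^j)-p(N)=m(9ne_j-\one).
\end{equation}
Let $t:=m|u|_1$. All coordinates of $p(N)$ are at least $-\tau-t$, the $i$th is at least $\tau-t$, and their mean is at least $8t-\tau$. Hence $\max_jp_j(N)\ge\tau/2$. For each terminal node $N$ we can also fix an index $j(N)$ such that
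\begin{equation}\label{term}
p_{j(N)}(N)\ge(3M/2+1)\tau,\qquad p_j(N)\ge(-M/2+1)\tau\quad(j=1,\ldots,n).
\end{equation}

Split $\{1,\ldots,n\}$ into $D$ groups, possibly empty, of at most $\nu$ elements each. Let $l(j)$ be the number of the group containing $j$. For each $l$, the data $(i,(u_j)_{l(j)=l})$ take at most $n(MT/4+1)^\nu\le CM^{\nu\eps k}$ values. By the choice of $M$, for $k\ge k_0$ we can assign distinct gaps of level $k$ to these values. Each node $N$ thus receives a product of $D$ gaps, its \emph{cell} $\alpha_N+\tau[0,1]^D$. Distinct nodes have distinct cells, and $\alpha_{N^j}$ differs from $\alpha_N$ exactly in the coordinate $l(j)$.

\medskip\noindent\emph{Step 3: a set $W$ and a map $g:W\to\R^n$.}
Fix the following data, the same for all levels:
\begin{itemize}
\item distinct numbers $\kappa_1,\ldots,\kappa_{2n}\in[0.3,0.4]$;
\item a vector $\zeta\in[0.6,0.7]^D$ with distinct coordinates;
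\item $2n$ distinct vectors $A_j,B_j\in\R^D_+$ $(j=1,\ldots,n)$ of $\ell^1$ norm $0.1$, such that the coordinate $l(j)$ of both $A_j$ and $B_j$ vanishes.
\end{itemize}
The last choice is possible since $D\ge3$. Put $y_N:=\alpha_N+\tau\zeta$. Level $k$ consists of four kinds of pieces.

\smallskip
\emph{Posts.} For each node $N$ take the line $\{y_N\}\times\R$, with $g:=p(N)$.

\smallskip
\emph{Wires.} For each nonterminal $N$, each $j$, and each height
\[
\sigma\in(j-1)\ell+(\alpha_N)_{l(j)}+n\ell\Z,
\]
take the polygonal line with the consecutive vertices
\begin{gather*}
(y_N+mA_j,\sigma-n\ell+m),\quad(y_N+mA_j,\sigma),\quad(y_N+\tau A_j,\sigma),\\
(y_{N^j}+\tau B_j,\sigma),\quad(y_{N^j},\sigma).
\end{gather*}
Call it an $(N,j)$-wire. On it put $g:=p(N^j)+\lambda m\one$, where $\lambda$ decreases from $1/2$ to $0$, affinely and by $1/8$ on each segment. The first segment is vertical, and the others are horizontal. The height $\sigma$ is a multiple of $\tau$, and it determines both $j$ and $(\alpha_N)_{l(j)}$.

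\smallskip
\emph{Grids.} For each $i$, let $Z_{k,i}$ consist of the points of relative position $\kappa_i$ in the gaps of level $k$, and the points of relative position $\kappa_{n+i}$ in the gaps of level $k+1$. Let $G_{k,i}$ be the set of all $y\in[0,\ell_k]^D$ with at least $D-1$ coordinates in $Z_{k,i}$. Its \emph{outlet} is $o_{k,i}:=\alpha_{(i,0)}+\kappa_i\tau\one$. On $G_{k,i}\times\R$ put
\[
g(y,s):=\tau(2e_i-\one)+\frac\tau4\Big(1+\frac{|y-o_{k,i}|_1}{D\ell}\Big)\one.
\]
On this piece,
\begin{equation}\label{grid}
\tau\le g_i\le3\tau/2,\qquad-\tau\le g_j\le-\tau/2\quad(j\ne i).
\end{equation}

\emph{Ramps.} For each $i$ take the segment from $o_{k,i}$ to $y_{(i,0)}$. If $k>k_0$, take also, for each terminal $N$, the segment from $y_N$ to the point $\alpha_N+\kappa_{n+j(N)}\tau\one$ of $G_{k-1,j(N)}$. A ramp is the product of such a segment with $\R$. On it, $g$ is affine in $y$, independent of $s$, and takes the values already prescribed at the ends. Along a ramp every coordinate of $g$ drops by an amount between $\tau/4$ and $C\tau$. For the second kind of ramp this follows from \eqref{term} and from \eqref{grid} at level $k-1$.

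\smallskip
Let $W$ be the union of all the pieces and of the axis $\{0\}\times\R$, on which $g:=0$. Each level is closed and lies in $[0,\ell_k]^D\times\R$, so $W$ is closed. On the pieces of level $k$,
\begin{equation}\label{size}
\tau_k/2\le\max_jg_j\le\|g\|\le C\tau_k.
\end{equation}

\medskip\noindent\emph{Step 4: $g$ is well defined and Lipschitz.}
The map $g$ is Lipschitz on each piece, with a uniform constant. For a wire this holds because its segments have length at least $c\tau$, consecutive segments meet at angles bounded away from zero, and the other pairs of segments are at least $c\tau$ apart.

We \emph{mark} some of the $y$-coordinates of each point of a piece. On a grid we mark those in $Z_{k,i}$. On the third segment of an $(N,j)$-wire we mark all but the coordinate $l(j)$. Elsewhere we mark all $D$ coordinates. A marked coordinate has relative position in $[0.3,0.8]$ in a gap of level $k$ (or possibly $k+1$, for a grid). Since $2(D-1)>D$, any two points of pieces have an index at which both are marked.

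Let $z=(y,s)$ lie on a piece of level $k$, and let $z'=(y',s')$ lie on a piece of level at least $k$, or on the axis. We show that $\|g(z)-g(z')\|\le C|z-z'|$. By \eqref{size} we may assume that $|z-z'|\le c_0\tau_k$, where the constant $c_0$ is as small as we wish. Then $z'$ is not on the axis, and coordinates marked for both points lie in the same gap. In particular the two levels differ by at most one, and we can treat $z$ and $z'$ symmetrically.

\smallskip
\emph{Case 1: $z$ is on a grid.} The marked coordinates of $z$ have relative position at most $0.4$, so $z'$ is not on a post or a wire. A gap and a number $\kappa_i$ determine the grid, so if $z'$ is on a grid, it is on the same one.

Suppose $z'$ is on a ramp in a cell $\alpha_N+\tau[0,1]^D$. Then $y'=\alpha_N+\tau(\lambda\zeta+(1-\lambda)\kappa'\one)$ with $\lambda\in[0,1]$ and $\kappa'\in\{\kappa_1,\ldots,\kappa_{2n}\}$. The marked coordinates of $z$ lie in gaps of the level of $N$, so they have a common relative position $\kappa$. There are at least two of them, and $\zeta$ has distinct coordinates. Hence $\lambda\le Cc_0$, and so $\kappa'=\kappa$. Thus the ramp is attached to this grid at $o:=\alpha_N+\kappa\tau\one$, and $y$ lies on a coordinate line through $o$. The ramp makes an angle bounded away from zero with that line, so $|y-o|+|y'-o|\le C|y-y'|$. The estimate follows, since $g$ is independent of $s$ on both pieces.

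\smallskip
In the remaining cases neither point is on a grid, so both have the same level.

\smallskip
\emph{Case 2: $z$ is on the third segment of an $(N,j)$-wire.} For some $l\ne l(j)$, the coordinate $y_l$ has relative position at least $\zeta_l+0.1/D$. On posts, ramps and vertical segments, that relative position is at most $\zeta_l+1/T$. As $k_0$ is large, $z'$ must be on a horizontal segment of a wire. Heights are multiples of $\tau$, so the two wires have the same height. Hence the second one is an $(N',j)$-wire with $(\alpha_{N'})_{l(j)}=(\alpha_N)_{l(j)}$. The other coordinates are marked for both points, so $N'=N$. Thus $z$ and $z'$ lie on the same wire.

\smallskip
\emph{Case 3: neither point is on a third segment.} All coordinates are marked, so $y$ and $y'$ lie in the cell of one node $N$. Each lies on a ray from $y_N$ with one of the distinct directions $A_j$, $B_j$, $\kappa_i\one-\zeta$. Moreover,
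\[
\|g(z)-p(N)\|\le C|y-y_N|,
\]
and likewise for $z'$. On the rays with directions $A_j$ this follows from \eqref{step} and $|y-y_N|\ge cm$; on the others it is immediate.

If the rays differ, or one of the points is on the post, then $|y-y_N|+|y'-y_N|\le C|y-y'|$, and the estimate follows. On a ramp, or on a ray with direction $B_j$, the map $g$ is a Lipschitz function of $y$ alone. On a ray with direction $A_j$, both points lie on $(N,j)$-wires. Either these coincide, or $|s-s'|\ge m$ while $\|g(z)-g(z')\|\le m/2$.

\medskip\noindent\emph{Step 5: the map $f$.}
By \eqref{size} we may assume $\|g\|\le1$. On the compact set $W_1:=W\cap\{|s|\le1\}$ put
\[
f:=g-\eta\chi_b(\|g\|,s)\one,
\]
where $\eta\in]0,1]$ is a small constant. By Lemma~\ref{L2}, $f$ is Lipschitz with some constant $L$. By \eqref{size}, for small $\eta$,
\begin{equation}\label{lowW}
\max_jf_j\ge c\|g\|-\eta\|g\|-\eta|\chi_b(0,s)|\ge-|\chi_b(0,s)|\quad\text{on }W_1.
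\end{equation}
Extend each $f_j$ to an $L$-Lipschitz function on $\R^d$, add $(L+1)\dist(\cdot,W_1)$, and call the result $f_j$ again. Let $w$ be a point of $W_1$ nearest to $z$. Along the segment from $z$ to $w$, every $f_j$ decreases at rate at least $1$. Since $|w|\le2|z|$, inequality \eqref{lowW} yields \eqref{low}.

\medskip\noindent\emph{Step 6: descent for proper subsystems.}
Fix $i$ and let $J:=\{1,\ldots,n\}\setminus\{i\}$. By Proposition~\ref{P1}, it suffices to prove that, for $z$ near $0$ and small $r>0$, all $f_j$ with $j\in J$ can be lowered by $cr^{1+a}$ within distance $Cr$ of $z$. If $\dist(z,W_1)\ge r$, we move towards $W_1$. Otherwise we first move to a nearest point of $W_1$. So we may assume that $z\in W_1$. If $z$ is not on the axis, let $k$ be the level of a piece containing it. By \eqref{size} and the continuity of $g$, the level $k$ is large when $z$ is near $0$.

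We use the following consequence of Lemma~\ref{L2}. Suppose a move within $W_1$ does not decrease $s$, lowers each $g_j$ $(j\in J)$ by at least $t$, and changes $g$ by at most $Ct$. Then it lowers each $f_j$ $(j\in J)$ by at least $t/2$, provided $\eta C\le1/2$. The constants $C$ to which we apply this do not depend on $\eta$, and we fix $\eta$ accordingly.

\smallskip
\emph{Case A: $z$ is on the axis, or $r\ge\tau_k$.} By \eqref{size} there is a constant $\Lambda>1$ with $\|g(z)\|\le\Lambda r/4$. Choose $k'$ with $\Lambda r\le\tau_{k'}<M\Lambda r$. Then $k'\ge k_0$ as $r$ is small, and $k'<k$ if $z$ is off the axis. By \eqref{near}, we can move each marked coordinate of $z$ (each $y$-coordinate, if $z$ is on the axis) into $Z_{k',i}$, changing it by at most $M\tau_{k'}$. This gives a point of $G_{k',i}\times\R$ within distance $Cr$ of $z$, with the same $s$. By \eqref{grid}, each $g_j$ $(j\in J)$ drops by at least $\tau_{k'}/4$, and $g$ changes by at most $2\tau_{k'}$. So each $f_j$ $(j\in J)$ drops by at least $r/8$.

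\smallskip
\emph{Case B: $r<\tau_k$.} Travel from $z$ within $W$ by the following rules. Follow a wire or a ramp to its end. From the post of a terminal node, take its ramp. On a grid, move the coordinates one at a time to those of the outlet, starting with the unmarked coordinate if there is one, and then take the ramp from the outlet. Keep $s$ fixed except on vertical segments of wires. Stop at the post of a nonterminal node $N$. Its level is $k$ or $k-1$.

Along this path $s$ does not decrease, and all coordinates of $g$ decrease at mutually comparable rates. These rates are at least $cm/\ell$ on wires, $c\tau/\ell$ on grids, and $c$ on ramps. By \eqref{sc} they are at least $c\tau_k^a\ge cr^a$. If the path has length at least $r$, its initial part of length $r$ gives the required descent. Otherwise we reach the post of $N$ without increasing any $f_j$. Let $\tau$ and $m$ refer to the level of $N$; note that $r<\tau$.

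If $r\le m$, increase $s$ by $r$ along the post. By Lemma~\ref{L2}, \eqref{size} and \eqref{sc}, every $f_j$ drops by at least
\[
\eta(\tau/2)^br\ge cm^ar\ge cr^{1+a}.
\]
Let $r>m$. The vertical segments of the $(N,i)$-wires cover all heights except for intervals of length $m$. So one of them can be reached by a move of length at most $2m$ which does not decrease $s$. By \eqref{step}, this move lowers each $g_j$ $(j\in J)$ by at least $m/2$ and changes $g$ by at most $Cm$. By \eqref{sc}, each $f_j$ $(j\in J)$ drops by at least $m/4\ge c\tau^{1+a}\ge cr^{1+a}$.
\end{proof}

\begin{corollary}\label{C1}
Let $d\ge4$, $q\in]1/2,1[$ and $h\ge1$.
\begin{enumerate}
\item If $\theta>\max\big\{0,1-a-\frac{a^2(d-1)}{h+2(d-1)}\big\}$, then some Lipschitz system of $h+1$ inequalities in $\R^d$ is $h$-wise regular of order $q$, but not semiregular of order $\theta$.
\item If $h\le(d-1)\big(\frac q{2q-1}-4\big)$, then some Lipschitz system of $h+1$ inequalities in $\R^d$ is $h$-wise regular of order $q$, but not $\varphi$-semiregular for any $\varphi\in\mathcal C$.
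\item Estimates \eqref{H} hold. Estimates \eqref{Th} hold whenever $h>\max\{d,(d-1)q/(2q-1)\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $n:=h+1$ in Theorem~\ref{T3}, so that $\nu+1\le h/(d-1)+2$, and use Proposition~\ref{P2}. For (i), choose a positive $\eps<a(d-1)/(h+2(d-1))$ with $0\le1-a(1+\eps)<\theta$. For (ii), note that $q/(2q-1)=1/(1-a)$, so
\[
\nu+1\le\frac1{1-a}-2<\frac{a^2}{1-a}.
\]
Hence $\eps:=(1-a)/a$ is admissible, and it gives $b=1$. Regularity implies semiregularity, so (iii) follows from (i), (ii) and Theorem~\ref{T1}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The linear functions $x_1,\ldots,x_d$ and $-x_1-\ldots-x_d$ show that $H(d,q)\ge d+1$. By Theorem~\ref{T1}, $H(d,q)=d+1$ whenever $(d+1)/(d+3)<q<1$.
\item By Theorem~\ref{T2}, no map with the properties in Theorem~\ref{T3} is semialgebraic when $n\ge d+2$.
\end{enumerate}
\end{remark}

\section{Transversality and Regularity}\label{S5}

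We now return to the setting of \cite{CK}. By \cite[Corollary~3.1]{CK}, a finite collection of sets $\Omega_i$ is transversal of order $q$ at a common point $\bar z$ if and only if, for some $C>0$,
\begin{equation}\label{tr}
\dist\Big(0,\bigcap_i(\Omega_i-\omega_i-z_i)\Big)\le C\max_i\|z_i\|^q
\end{equation}
for all $\omega_i\in\Omega_i$ near $\bar z$ and all $z_i$ near $0$. It is $\varphi$-semitransversal if the same holds for $\omega_i=\bar z$, with right-hand side $\varphi(\max_i\|z_i\|)$.

A Lipschitz system determines the following closed subsets of $\R^d\times\R^n$, with the common point $\bar z:=(\bx,0)$:
\[
\Omega_0:=\gph f,\qquad\Omega_i:=\{(x,y)\mid y_i\le0\}\quad(i=1,\ldots,n).
\]

\begin{proposition}\label{P3}
The subsystem indexed by a nonempty set $J$ is regular of order $q$ at $\bx$ if and only if $\{\Omega_i\}_{i\in J\cup\{0\}}$ is transversal of order $q$ at $\bar z$. If $\{\Omega_0,\ldots,\Omega_n\}$ is $\varphi$-semitransversal at $\bar z$, then the system is $\varphi$-semiregular at $\bx$.
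\end{proposition}

\begin{proof}
Take $\omega_0:=(x,f(x))$, $z_0:=0$, and $\omega_j:=\bar z$, $z_j:=(0,t\one)$ for $j\in J$. Every point $(v,w)$ of the intersection in \eqref{tr} satisfies $f_j(x+v)-f_j(x)=w_j\le-t$ for $j\in J$. So transversality implies \eqref{desc}. The same choice with $x=\bx$ proves the last assertion.

Conversely, let $\omega_0=(x,f(x))$, $z_0=(v_0,w_0)$ and $\max_i\|z_i\|=t$. By \eqref{desc}, there is a $v$ with $|v|\le Ct^q$ and $f_j(x+v)\le f_j(x)-2t$ for $j\in J$. The point $(v-v_0,f(x+v)-f(x)-w_0)$ lies in the intersection in \eqref{tr}. Its norm is $O(t^q)$, since $f$ is Lipschitz near $\bx$.
\end{proof}

The same proof applies to the pair $\{\Omega_0,\cap_{j\in J}\Omega_j\}$. Hence these properties are also equivalent to transversality of order $q$ of the mapping $f$ to the cone $\{y\mid y_j\le0,\ j\in J\}$, in the sense of \cite[Definition~5.2]{CK}.

We say that a collection satisfies the \emph{slope condition of order $q$} if, for some $\alpha,\lambda>0$,
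\[
\sup_{\substack{u_i\in\Omega_i,\ u\\((u_i),u)\ne((\omega_i),z)}}\frac{\max_i\|\omega_i-z_i-z\|^q-\max_i\|u_i-z_i-u\|^q}{\max\{\|u-z\|,\lambda\max_i\|u_i-\omega_i\|\}}\ge\alpha
\]
for all $z$ and $\omega_i\in\Omega_i$ near $\bar z$, and all $z_i$ near $0$, with $t:=\max_i\|\omega_i-z_i-z\|>0$. For closed sets in a Banach space, this condition implies transversality of order $q$ \cite[Theorem~4.3 and Corollary~4.12]{CK}.

For our sets it is also necessary; cf.\ \cite{CK2}. Indeed, apply \eqref{tr} to the shifts $z+z_i-\omega_i$. This gives a $u$ with $\|u-z\|\le Ct^q$ and $u_i:=u+z_i\in\Omega_i$. Then $\|u_i-\omega_i\|\le(C+1)t^q$ for $t\le1$, so the condition holds with $\lambda=1$ and $\alpha=1/(C+1)$.

Combining this with Proposition~\ref{P3}, Theorems~\ref{T1} and \ref{T2}, and Corollary~\ref{C1}, we see how far the slope condition can be restricted to subcollections.

\begin{corollary}
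Let $q\in]1/2,1[$ and $h\ge1$. Suppose that the slope condition of order $q$ holds for each subcollection consisting of $\Omega_0$ and between $1$ and $h$ of the half-spaces $\Omega_1,\ldots,\Omega_n$.
\begin{enumerate}
\item If $h>\max\{d,(d-1)q/(2q-1)\}$, then the whole collection is transversal at $\bar z$ of the order given in Theorem~\ref{T1}.
\item If $f$ is semialgebraic and $h\ge d+1$, then the whole collection is transversal at $\bar z$ of order $2-1/q$.
\item If $d\ge4$, the hypothesis does not imply semitransversality of the whole collection of any order $\theta$ as in Corollary~\ref{C1}(i). If also $h\le(d-1)(q/(2q-1)-4)$, the collection may fail to be $\varphi$-semitransversal for every $\varphi\in\mathcal C$.
\end{enumerate}
\end{corollary}

\begin{remark}
Here $d$ is the dimension of the Lipschitz manifold $\Omega_0$, and the ambient dimension $d+n$ grows with $n$. The corollary makes no claim about collections of sets in a space of fixed dimension.
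\end{remark}

\end{document}
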